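# Exact Minimax Risk and Model Averaging in Nonparametric Instrumental Variables Models with Constant Conditional Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu and Tao (2016) study Mallows selection and averaging of series two-stage least squares estimators. They assume that, given the instrument, the structural error has constant variance, has constant covariance with every series term, and satisfies a third-moment condition. This paper finds the best accuracy that any estimator can reach under these conditions. We take a scalar regressor and instrument with a continuous positive density on the unit square, and a periodic Sobolev ball of order $s\ge1$. The minimax integrated squared error, multiplied by $n^{2s/(2s+1)}$, converges to an explicit constant. In it, endogeneity multiplies the error variance by $1+1/\chi^2(x)$, where $\chi^2(x)$ measures local instrument strength. The constant is finite if and only if $1/\chi^2$ is integrable, whatever the degree of ill-posedness. If $\chi^2$ has no zeros, a Mallows average with generated instruments attains the constant in probability, without knowledge of the design or the smoothness. In a severely ill-posed example, the best average of Liu and Tao's candidates converges only logarithmically. For known designs satisfying link and regularity conditions, we also obtain minimax rates when the covariances vary with the instrument.

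Keywords: Generated instruments, Ill-posed inverse problem, Mallows criterion, Minimax lower bound, Model averaging, Pinsker constant

JEL Classification: C14, C26, C52.

## 1 Introduction

An optimality theorem for model selection compares a data-driven estimator with the best member of a list. It leaves open whether that member makes good use of the maintained assumptions. We examine this question in the nonparametric instrumental variables (IV) model

$$y_i=g(x_i)+e_i,\qquad \mathrm E(e_i|z_i)=0. \tag{1.1}$$

Liu and Tao (2016) propose Mallows criteria for selecting and averaging series two-stage least squares estimators of $g$. Following Donald and Newey (2001), they restrict the second and third conditional moments of $e_i$ and the first-stage errors. In a linear model there are finitely many such restrictions. In a series model each term adds new ones, and together they change the statistical problem.

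We obtain three results for a scalar regressor and instrument with a continuous positive density, and a periodic Sobolev ball of order $s\geq1$.

The first is the exact asymptotic minimax risk under those of Liu and Tao's moment conditions that involve $e_i$. It equals the risk of an exogenous regression with error variance

$$\sigma^2\{1+1/\chi^2(x)\},\qquad \chi^2(x)=\int \frac{f_z(z)^2}{f(z|x)}\,dz-1 .$$

The regression rate is attainable exactly when $\int dx/\chi^2(x)<\infty$. No completeness condition or bound on ill-posedness is needed.

Second, when $\chi^2$ has no zeros, a fully data-driven Mallows average attains this bound in probability. It also satisfies an oracle inequality with leading constant one over the whole weight simplex. Its candidates use instruments that depend on both $x_i$ and $z_i$. In an explicit design its loss is of order $n^{-2s/(2s+1)}$, while the worst-case loss of the best average of Liu and Tao's nested candidates is at least of order $(\log n)^{-2s}$.

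Third, we determine how far the covariance condition can be relaxed, for known designs satisfying link and regularity conditions. The minimax rate depends on how well the instrument series approximates the conditional covariances, relative to how well it approximates the first stage. The exponents pass continuously from the regression case to the ill-posed case.

Several strands of earlier work are relevant. Hall and Horowitz (2005) and Chen and Reiss (2011) give the minimax rates under (1.1) alone. Chen, Christensen, and Kankanala (2021) obtain adaptive sup-norm rates, and Meunier, Li, Christensen, and Gretton (2024) treat kernel methods. These papers do not use covariance restrictions, and their rates deteriorate with the degree of ill-posedness.

The use of a covariance restriction to generate instruments is due to Lewbel (2012) in linear models. The closest work to ours is Chen, Zhang, and Cui (2025, 2026), who extend the no-interaction condition of Wang and Tchetgen Tchetgen (2018) to continuous treatments. With additive errors, their additive IV condition implies our covariance condition. They identify the response curve by a ratio of conditional moments and establish convergence rates and asymptotic normality for regression-type estimators. The idea that such a condition avoids operator inversion is therefore theirs. To our knowledge, the exact minimax constant, the instrument and adaptive estimator that attain it, and the sharp rates under departures from the condition are new.

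The sharp-constant method comes from Pinsker (1980); see Efromovich and Pinsker (1996) for heteroskedastic regression. Mallows optimality in regression is due to Li (1987) and Hansen (2007), and Peng, Li, and Yang (2023) treat continuous weights. We use weakly geometric blocks as in Cavalier and Tsybakov (2001).

Section 2 interprets the moment conditions. Section 3 gives the minimax risk, and Section 4 the averaging estimator. Section 5 relaxes the covariance condition, Section 6 works out an example, and Section 7 concludes. The Appendix contains the proofs.

*Notation:* $\|\cdot\|$ is the Euclidean norm, the spectral norm, or the $L^2[0,1]$ norm, according to context. $\|\cdot\|_z$ is the norm of $L^2(P_z)$. We write $a_n\lesssim b_n$ if $a_n\le Cb_n$ for large $n$, and $a_n\asymp b_n$ if both directions hold. Constants may depend on the design and on the fixed class parameters.

## 2 The Model and Its Moment Conditions

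The observations $(y_i,x_i,z_i)$, $i=1,\dots,n$, are i.i.d. and satisfy (1.1). We call the distribution of $(x_i,z_i)$ the design.

**Assumption 1.** *$(x_i,z_i)$ has a continuous, strictly positive density $f$ on $[0,1]^2$, with marginals $f_x$ and $f_z$.*

Let $p_1=1$, $p_{2k}(x)=\sqrt2\cos2\pi kx$ and $p_{2k+1}(x)=\sqrt2\sin2\pi kx$. Put $k_j=2\lfloor j/2\rfloor$ and $\beta_j=\int gp_j$. For real $s\ge1$ and $B>0$, define

$$\mathcal G=\Big\{g:\ |\beta_1|\le1,\ \ \|g\|_s^2:=\sum_j(\pi k_j)^{2s}\beta_j^2\le B\Big\}.$$

Functions in $\mathcal G$ are uniformly bounded. The first-stage errors are $u_j=p_j(x)-\mathrm E(p_j(x)|z)$. Fix $\sigma^2>0$ and $C_0\ge3\sigma^4$.

**Assumption 2.** *(i) $\mathrm E(e|z)=0$ and $\mathrm E(e^4|x,z)\le C_0$. (ii) $\mathrm E(e^2|z)=\sigma^2$, and $\mathrm E(e^2u_j|z)=0$ for all $j$. (iii) $\mathrm E(eu_j|z)$ is constant for all $j$.*

Parts (ii) and (iii) are the parts of Liu and Tao's Assumptions 2 (ii)–(iii) that involve $e$, imposed on every series term. Let $\mathcal P_0$ be the set of models with the given design, with $g\in\mathcal G$, and with errors satisfying Assumption 2. Define

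$$c(x,z)=\mathrm E(e|x,z)f(x|z).$$

**Proposition 1.** *Suppose Assumptions 1 and 2 (i) hold.*

*(i) Assumption 2 (ii) holds if and only if $\mathrm E(e^2|x,z)=\sigma^2$.*

*(ii) Assumption 2 (iii) holds if and only if $c(x,z)=\nu(x)$ for a function $\nu$ with $\int\nu=0$.*

*(iii) If $\mathrm E(u_ju_l|z)$ is constant for all $j,l$, then $x$ and $z$ are independent.*

Liu and Tao's Assumption 2 (ii) also makes $\mathrm E(u_ju_l|z)$ constant. By part (iii), that requirement, imposed on the whole series, rules out identification. We drop it, and we do not use their theorems.

The remaining conditions are compatible with every design in Assumption 1. Take any $c$ with $\int c(x,z)dx=0$ such that $\lambda=c/f(x|z)$ satisfies $|\lambda|\le\sigma/2$, and let

$$e\,|\,x,z\ \sim\ N\big(\lambda(x,z),\ \sigma^2-\lambda(x,z)^2\big). \tag{2.1}$$

The conditional fourth moment is $3\sigma^4-2\lambda^4$, so Assumptions 2 (i)–(ii) hold. If $c=\nu(x)$, then (iii) holds as well and $\mathrm E(e|x)=\nu/f_x$. The endogeneity bias can thus have any bounded shape with mean zero.

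## 3 Minimax Risk

### 3.1 The Efficient Instrument

Under Assumption 2, any square-integrable $\phi(x,z)$ with $\int\phi(x,z)f_z(z)dz=0$ for all $x$ satisfies

$$\mathrm E\{\phi(x,z)p_j(x)e\}=\int p_j(x)\nu(x)\int\phi(x,z)f_z(z)\,dz\,dx=0. \tag{3.1}$$

So $\phi p_j$ is a valid instrument, although it depends on $x$. To find the best $\phi$, put

$$\ell(x,z)=\frac{f_z(z)}{f(z|x)},\qquad \phi_0=1-\frac{\ell}{1+\chi^2(x)},\qquad d(x)=\frac{1+1/\chi^2(x)}{f_x(x)}\in(0,\infty].$$

Since $\mathrm E(\ell|x)=1$ and $\mathrm E(\ell^2|x)=1+\chi^2$,

$$\int\phi_0f_z\,dz=0,\qquad \int\phi_0f\,dz=\int\phi_0^2f\,dz=1/d(x). \tag{3.2}$$

Where $d$ is finite, $\phi^*=d\phi_0$ therefore satisfies

$$\int\phi^*f_z\,dz=0,\qquad\int\phi^*f\,dz=1,\qquad\int\phi^{*2}f\,dz=d(x). \tag{3.3}$$

Any $\phi$ satisfying the first two equations has $\int\phi\phi_0f\,dz=1$. By the Cauchy–Schwarz inequality it has $\int\phi^2f\,dz\ge d(x)$. Thus $\phi^*$ has the least variance.

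### 3.2 The Exact Bound

We use integrated squared error, whereas Liu and Tao average over the sample points. For a class $\mathcal P$, let

$$\mathcal R_n(\mathcal P)=\inf_{\hat g}\sup_{\mathcal P}\mathrm E\|\hat g-g\|^2.$$

The infimum is over all estimators, including those that use the design and the class parameters. Define

$$D=\sigma^2\int_0^1d(x)\,dx,\qquad V_n(D)=\{(2s+1)B\}^{\frac1{2s+1}}\Big\{\frac{sD}{\pi(s+1)n}\Big\}^{\frac{2s}{2s+1}}.$$

**Theorem 1.** *Suppose Assumption 1 holds and $s\ge1$. Then*

$$\lim_{n\to\infty}n^{2s/(2s+1)}\mathcal R_n(\mathcal P_0)=V_1(D)\in(0,\infty].$$

*If $D<\infty$, then for every $\delta>0$,*

$$\inf_{\hat g}\sup_{\mathcal P_0}P\big(\|\hat g-g\|^2\ge(1-\delta)V_n(D)\big)\to1 .$$

For an exogenous regressor, the corresponding bound has $\sigma^2\int dx/f_x$ in place of $D$. The whole first-order cost of endogeneity is therefore the factor $1+1/\chi^2(x)$. The decay of the singular values of the conditional expectation operator does not appear.

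If $f$ is Lipschitz and $\chi^2(x_0)=0$, then $\chi^2(x)\lesssim(x-x_0)^2$ and $D=\infty$. Among Lipschitz designs, the regression rate is thus attainable exactly when $\chi^2$ has no zeros. The next section covers all of these designs with a feasible estimator.

## 4 Model Averaging

### 4.1 Estimator and Criterion

Use the first $n_0=\lfloor n/\log n\rfloor$ observations to form a histogram estimate of $f$ on squares of side $1/\lceil n^{1/4}\rceil$. Let $\tilde\phi$ be $\phi^*$ computed from this histogram. Undefined estimates are set to zero throughout. Write $\mathbb E_n$ for the average over the other $n_1=n-n_0$ observations, and define

$$\hat\phi(x,z)=\tilde\phi(x,z)-n_1^{-1}\sum_{i>n_0}\tilde\phi(x,z_i).$$

Let $N$ be the smallest odd integer with $N\ge\sqrt n$, and let $p=(p_1,\dots,p_N)'$. The just-identified IV estimator and its covariance estimator are

$$\hat A=\mathbb E_n[\hat\phi pp'],\qquad\hat\beta=\hat A^{-1}\mathbb E_n[\hat\phi py],$$

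$$\hat\sigma^2=\mathbb E_n(y-p'\hat\beta)^2,\qquad\hat\Sigma=\hat\sigma^2\hat A^{-1}\mathbb E_n[\hat\phi^2pp']\hat A^{-1}.$$

Set $J_1=1$ and $J_{m+1}=\min\{N,\ J_m+2\lceil J_m/\log n\rceil\}$, stopping at $J_M=N$. All $J_m$ are odd, and $M=O(\log^2n)$. The candidates are $\hat g_m=\sum_{j\le J_m}\hat\beta_jp_j$.

For $w$ in the unit simplex $\mathcal H_n\subset\mathbb R^M$, let $\hat g(w)=\sum_mw_m\hat g_m$ and $L_n(w)=\|\hat g(w)-g\|^2$. We choose $\hat w\in\mathcal H_n$ to minimize

$$C_n(w)=\|\hat g(w)-\hat g_M\|^2+\frac2{n_1}\sum_{m=1}^Mw_m\sum_{j\le J_m}\hat\Sigma_{jj}. \tag{4.1}$$

This is a quadratic program. It uses none of $f$, $s$, $B$ or $\sigma^2$.

### 4.2 Asymptotic Optimality

**Theorem 2.** *Suppose Assumption 1 holds, $\min_x\chi^2(x)>0$, and $s\ge1$. Uniformly over $\mathcal P_0$:*

*(i) $L_n(\hat w)^{1/2}\le\inf_{w\in\mathcal H_n}L_n(w)^{1/2}+O_p(\log n/\sqrt n)$.*

*(ii) $L_n(\hat w)\le\{1+o_p(1)\}V_n(D)$.*

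*If in addition $g$ is fixed and $\sum_{j>J}\beta_j^2\gtrsim J^{-t}$ for some $t>0$, then*

$$\frac{L_n(\hat w)}{\inf_{w\in\mathcal H_n}L_n(w)}\xrightarrow{p}1 .$$

The last statement is optimality in the sense of Li (1987), with unrestricted simplex weights. Part (ii) and Theorem 1 give more: no estimator, on the list or off it, has a smaller worst-case loss to first order.

The histogram is only required to be consistent. The reason is that validity in (3.1) depends only on centering under the marginal distribution of $z$, and this centering can be estimated at nearly the parametric rate.

## 5 Covariances That Vary with the Instrument

Let $q_1=1,q_2,\dots$ be an instrument series, and let $\Pi_K$ be the $L^2(P_z)$ projection onto its first $K$ terms. By Parseval's identity, the total first-stage approximation error is

$$\kappa_K=\sum_j\|(I-\Pi_K)\mathrm E(p_j(x)|z)\|_z^2=\int\kappa_K(x)\,dx,\qquad\kappa_K(x)=\|(I-\Pi_K)f(x|\cdot)\|_z^2.$$

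For a sequence $\eta_K\in[0,\infty]$, define $\mathcal P(\eta)$ as $\mathcal P_0$ with Assumption 2 (iii) replaced by

$$\sum_j\|(I-\Pi_K)\mathrm E(eu_j|z)\|_z^2=\int\|(I-\Pi_K)c(x,\cdot)\|_z^2\,dx\le\eta_K\quad\text{for all }K\ge1. \tag{5.1}$$

The choice $\eta\equiv0$ gives $\mathcal P_0$. The choice $\eta\equiv\infty$ leaves the covariances free.

**Assumption 3.** *(i) $\Pi_Kf(x|\cdot)$ is bounded uniformly in $K$, $x$ and $z$. (ii) $\kappa_K(x)\ge c_0\kappa_K>0$ for all $K$ and $x$, with $c_0$ fixed. (iii) The operator $Th=\mathrm E(h(x)|z)$ satisfies $\|Th\|_z^2\asymp\sum_j\tau_j^{-2}(\int hp_j)^2$ for all $h\in L^2[0,1]$. Here $\tau_j=j^a$ (mild ill-posedness) or $\tau_j=\exp(aj^\iota)$ (severe ill-posedness), with $a,\iota>0$.*

Part (iii) is the link condition of Chen and Reiss (2011). Part (ii) says that the higher-order instruments are relevant at every $x$. Define

$$H_n=\inf_{K\ge1}\Big\{\frac{\eta_K}{\kappa_K}+(n\kappa_K)^{-2s/(2s+1)}\Big\}.$$

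**Theorem 3.** *Suppose Assumptions 1 and 3 hold and $s\ge1$.*

*(i) In the mild case, uniformly over all sequences $\eta$,*

$$\mathcal R_n(\mathcal P(\eta))\asymp\min\big\{n^{-2s/(2s+2a+1)},\ H_n\big\}.$$

*(ii) In the severe case, $\mathcal R_n(\mathcal P(\eta))\asymp H_n$ if $H_n=O(n^{-\delta})$ for some $\delta>0$. If instead $\inf_K\eta_K/\kappa_K>0$, then $\mathcal R_n(\mathcal P(\eta))\asymp(\log n)^{-2s/\iota}$.*

The estimator that attains $H_n$ discards the first $K$ instruments and uses the rest of the first stage. For $K=1$, its instrument is a centered version of the density-ratio weight of Chen, Zhang, and Cui (2026). The two terms in $H_n$ are the squared bias from the remaining heteroskedasticity and the regression risk at effective sample size $n\kappa_K$. The estimators in this theorem use the design, $s$ and $\eta$.

**Corollary 1.** *Suppose in addition that $\kappa_K\to0$ and $\kappa_{K+1}\gtrsim\kappa_K$.*

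*(i) For fixed $\eta$, $\mathcal R_n(\mathcal P(\eta))\lesssim n^{-2s/(2s+1)}$ if and only if $\eta_K=0$ for some $K$.*

*(ii) If $\eta_K=\kappa_K^\theta$, then $\mathcal R_n(\mathcal P(\eta))$ has the following order.*

| Design | Range of $\theta$ | Minimax rate |
|---|---|---|
| Mild | $\theta\le1+s/a$ | $n^{-2s/(2s+2a+1)}$ |
| Mild | $\theta>1+s/a$ | $n^{-2s/\{2s+1+2s/(\theta-1)\}}$ |
| Severe | $\theta\le1$ | $(\log n)^{-2s/\iota}$ |
| Severe | $\theta>1$ | $n^{-2s/\{2s+1+2s/(\theta-1)\}}$ |

Above the threshold, the effective degree of ill-posedness is $s/(\theta-1)$ in both kinds of design. Below it, the classical lower bounds survive even though $\mathrm E(e^2|x,z)=\sigma^2$. So it is the covariance condition that produces the gain in Theorem 1.

## 6 An Example

Let $z$ be uniform and $x=z+v \pmod 1$. Take $v$ independent of $z$, with the wrapped Cauchy density

$$f_\gamma(v)=\frac{1-\gamma^2}{1-2\gamma\cos2\pi v+\gamma^2}=1+2\sum_{k\ge1}\gamma^k\cos2\pi kv,\qquad0<\gamma<1.$$

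Then $Tp_j=\gamma^{\lfloor j/2\rfloor}p_j$, so the design is complete and severely ill-posed. Integrating $1/f_\gamma$ gives

$$\chi^2(x)=\frac{2\gamma^2}{1-\gamma^2},\qquad\phi^*(x,z)=\frac{\cos2\pi(x-z)}\gamma,\qquad D=\sigma^2\,\frac{1+\gamma^2}{2\gamma^2}.$$

At $\gamma^2=1/2$, endogeneity costs no more than a 50 percent increase in the error variance.

**Proposition 2.** *In this design, take any nested sieve for $x$, any instrument series, and any list of series two-stage least squares estimators satisfying Assumption 4 (i) of Liu and Tao (2016). There is $c>0$ such that, for all large $n$, some $g\in\mathcal G$ has the following property. In every sample, every linear combination of the listed estimators has squared error at least $c(\log n)^{-2s}$.*

No improvement of their criterion or weight set can close the gap to $V_n(D)$. The candidates themselves have to change.

With $q_j=p_j$, this design satisfies Assumption 3 with $\kappa_K(x)\asymp\gamma^K$. For $\theta\ge1$, a small multiple of $c(x,z)=f_{\gamma^\theta}(x-z)-1$ in (2.1) makes the left side of (5.1) of exact order $\kappa_K^\theta$. The control-function specification $\mathrm E(e|x,z)\propto\sin2\pi v$ has $\theta=1$ and lies on the logarithmic side of the threshold. Constant covariances are therefore a substantive restriction.

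Mild designs satisfying Assumption 3 are obtained by giving $v$ the density $1+c\sum_kk^{-a}\cos2\pi kv$, with $a>1$ and $c>0$ small. They have $\kappa_K(x)\asymp K^{1-2a}$.

## 7 Conclusion

For the scalar designs and Sobolev classes considered here, Liu and Tao's moment conditions on the structural error give nonparametric IV estimation the minimax risk of a heteroskedastic regression. When the instrument is relevant at every point, Mallows averaging with generated instruments attains that risk.

Two questions remain open. The rates of Section 5 are established for a known design, and we do not give a data-driven choice of $K$. In severely ill-posed designs, we have not determined the rate for sequences $\eta$ that fall between the two cases of Theorem 3 (ii).

## Appendix

Appendix A proves the main results, using the three lemmas of Appendix B. We write KL for the Kullback–Leibler divergence. For normal laws with variances in $[3\sigma^2/4,\sigma^2]$,

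$$\mathrm{KL}\big(N(\mu,v),N(\mu',v')\big)\lesssim(\mu-\mu')^2+(v-v')^2. \tag{A.1}$$

### A Proofs of main results

**Proof of Proposition 1:** Assumption 2 (ii) says that $\mathrm E\{(e^2-\sigma^2)p_j(x)|z\}=0$ for all $j$. Uniqueness of Fourier coefficients gives (i).

Since $\mathrm E(e|z)=0$, we have $\int c(x,z)dx=0$ and $\mathrm E(eu_j|z)=\int p_j(x)c(x,z)dx$. The same uniqueness gives (ii).

For (iii), let $\mu_z$ be the image of $f(x|z)dx$ under $x\mapsto(x,x)$, minus the measure $f(x|z)f(x'|z)\,dx\,dx'$. Then $\mathrm E(u_ju_l|z)=\int p_j(x)p_l(x')\,d\mu_z$. If all these Fourier coefficients are constant, so is $\mu_z$. Its restriction to the diagonal determines $f(\cdot|z)$, which is therefore constant in $z$. ■

**Proof of Theorem 1:** *Upper bound.* Suppose $D<\infty$. By (3.1) and (3.3), $\mathrm E[\phi^*p_jy]=\beta_j$, and $\phi^*p_jy$ has uniformly bounded variance. Estimate the first $\lceil n^{1/4}\rceil$ coefficients by the corresponding averages over $n_0$ observations, and call the resulting function $\tilde g$. Uniformly over $\mathcal P_0$,

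$$\mathrm E\|\tilde g-g\|_\infty^2\lesssim n^{1/2}/n_0+n^{(1-2s)/4}\to0.$$

On the remaining observations, form $\check\beta_j=\int\tilde gp_j+\mathbb E_n[\phi^*p_j(y-\tilde g)]$. Given $\tilde g$, this is unbiased for $\beta_j$. Since $p_{2k}^2+p_{2k+1}^2=2$ and $\mathrm E(e^2|x,z)=\sigma^2$,

$$\mathrm{Var}(\check\beta_{2k})+\mathrm{Var}(\check\beta_{2k+1})\le\frac2{n_1}\,\mathrm E\big(\sigma+\|\tilde g-g\|_\infty\big)^2\int d=\frac{2D+o(1)}n .$$

Likewise $\mathrm{Var}(\check\beta_1)\lesssim1/n$. By Lemma 1, the estimator $\sum_j\omega_j^*\check\beta_jp_j$ has risk at most $\{1+o(1)\}V_n(D)$.

*Lower bound.* Let $\alpha$ be a positive trigonometric polynomial with $\alpha^2\le d$, and put $D_\alpha=\sigma^2\int\alpha^2$. The function $d$ is continuous into $(0,\infty]$, so $D_\alpha$ can be taken arbitrarily close to $D$, or arbitrarily large if $D=\infty$. It suffices to prove the probability bound with $D_\alpha$ in place of $D$.

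*Step 1: the prior.* Let $J=J_n(D_\alpha)$ and $\omega^*$ be as in Lemma 1, so that $J\asymp n^{1/(2s+1)}\leq n^{1/3}$. Fix a small $\delta>0$ and let $\mathcal I=\{j:\delta J\le k_j<J\}$. Draw

$$h=\alpha\sum_{j\in\mathcal I}\xi_jp_j,\qquad\xi_j\sim N(0,t_j^2)\text{ independent},\qquad t_j^2=(1-\delta)\frac{\sigma^2}n\Big\{\Big(\frac J{k_j}\Big)^s-1\Big\}.$$

Note that $t_j^2\lesssim1/n$. Multiplication by $\alpha$ shifts frequencies by a bounded amount. Hence $\int h=0$ for large $n$, and

$$\|\alpha p_{2k}\|_s^2+\|\alpha p_{2k+1}\|_s^2=2(2\pi k)^{2s}\{1+O(1/k)\}\int\alpha^2.$$

It follows that

$$\mathrm E\|h\|_s^2\le\{1-\delta+o(1)\}\frac{D_\alpha}n\pi^{2s}J^{2s+1}\int_0^1(t^s-t^{2s})\,dt=\{1-\delta+o(1)\}B.$$

As a quadratic form in standard normal variables, $\|h\|_s^2$ has largest eigenvalue $O(J^{2s}/n)=o(1)$. Its variance therefore tends to zero, and $h\in\mathcal G$ with probability tending to one. Also,

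$$\mathrm E\|h\|_\infty\lesssim J/\sqrt n\to0,\qquad n\,\mathrm E\int h^4\lesssim J^2/n\to0. \tag{A.2}$$

*Step 2: hiding part of $h$ in the error.* Put

$$\bar h=\int \frac{hf_x}{1+\chi^2}\,dx,\qquad\lambda_h=\ell\,\Big(\bar h-\frac h{1+\chi^2}\Big).$$

Then $\lambda_hf(x|z)=f_x\{\bar h-h/(1+\chi^2)\}$ is free of $z$ and integrates to zero. Let $P_h$ be the model with $g=h$ and errors (2.1) with $\lambda=\lambda_h$. With prior probability tending to one, $|\lambda_h|\le\sigma/2$ and $P_h\in\mathcal P_0$. Under $P_h$,

$$y\,|\,x,z\sim N(h\phi_0+\bar h\ell,\ \sigma^2-\lambda_h^2).$$

Let $Q_h$ have the same design and $y|x,z\sim N(h\phi_0,\sigma^2)$. By (A.1), $\mathrm{KL}(P_h^n,Q_h^n)\lesssim n(\bar h^2+\int h^4)$. Moreover,

$$n\,\mathrm E\bar h^2\lesssim\sum_{k_j\ge\delta J}\Big(\int p_j\frac{\alpha f_x}{1+\chi^2}\Big)^2\to0,$$

because the sum is the tail of a convergent series. With (A.2) and Pinsker's inequality, the total variation distance between $P_h^n$ and $Q_h^n$ tends to zero in prior probability. We may therefore bound the Bayes probability of a large loss under $Q_h$.

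*Step 3: the posterior.* Under $Q_h$, the data follow a normal linear regression with coefficient $\xi$ and regressors $W=\alpha\phi_0p_{\mathcal I}$, where $p_{\mathcal I}=(p_j)_{j\in\mathcal I}$. By (3.2),

$$\mathrm EWW'=\int(\alpha^2/d)\,p_{\mathcal I}p_{\mathcal I}'\,dx\le I.$$

The sample second-moment matrix has expected squared Frobenius error $O(J^2/n)=o(1)$. With probability tending to one it is at most $(1-\delta)^{-1}I$. On that event, the posterior of $\xi$ is normal with covariance at least

$$\Lambda=\mathrm{diag}\Big[\Big\{\frac n{(1-\delta)\sigma^2}+t_j^{-2}\Big\}^{-1}\Big]=(1-\delta)\frac{\sigma^2}n\,\mathrm{diag}(\omega_j^*)_{j\in\mathcal I}.$$

Projecting an estimator onto the span of $\alpha p_{\mathcal I}$ reduces its loss. The loss is then $(\hat\xi-\xi)'G(\hat\xi-\xi)$, with $G=\int\alpha^2p_{\mathcal I}p_{\mathcal I}'$.

By Anderson's (1955) inequality, the probability that a centered normal vector lies in a symmetric convex set cannot increase if the vector is shifted or its covariance is enlarged. So the posterior loss stochastically dominates $\zeta'G\zeta$, where $\zeta\sim N(0,\Lambda)$. Pairing sines with cosines gives

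$$\mathrm E\,\zeta'G\zeta=(1-\delta)\frac{D_\alpha}n\sum_{j\in\mathcal I}\omega_j^*\ge(1-\delta)\frac{D_\alpha J}n\Big\{\frac s{s+1}-\delta-o(1)\Big\}.$$

The variance of $\zeta'G\zeta$ is $O(J/n^2)$, which is negligible relative to the squared mean. Since $V_n(D_\alpha)=sD_\alpha J/\{(s+1)n\}$ and $\delta$ is arbitrary, the probability bound follows. It implies the lower bound on the risk. ■

**Proof of Theorem 2:** We work conditionally on the first subsample and use the notation of Lemmas 2 and 3. Block $b$ consists of the indices $J_{b-1}<j\le J_b$, with $J_0=0$, and has $N_b$ elements. A subscript $b$ denotes the corresponding subvector or diagonal submatrix. Put $\omega_b=\sum_{m\ge b}w_m$ and $\tilde\varepsilon=\hat\beta-\beta$, where $\beta=(\beta_1,\dots,\beta_N)'$. Define

$$R_n(w)=\sum_b(1-\omega_b)^2\|\beta_b\|^2+\frac1{n_1}\sum_b\omega_b^2\,\mathrm{tr}\,\Sigma_b+\sum_{j>N}\beta_j^2.$$

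Because the $J_b$ are odd, $\sum_{j\in b}p_j^2=N_b$. Lemma 2 (i) then gives $\mathrm{tr}\,\Sigma_b=\{D+o(1)\}N_b$, uniformly in $b$.

Expanding the squares,

$$L_n(w)-R_n(w)=-2\sum_b\omega_b(1-\omega_b)\beta_b'\tilde\varepsilon_b+\sum_b\omega_b^2\Big(\|\tilde\varepsilon_b\|^2-\frac{\mathrm{tr}\,\Sigma_b}{n_1}\Big),$$

$$C_n(w)-L_n(w)=U_n+2\sum_b(1-\omega_b)\beta_b'\tilde\varepsilon_b-2\sum_b\omega_b\Big(\|\tilde\varepsilon_b\|^2-\frac{\mathrm{tr}\,\hat\Sigma_b}{n_1}\Big).$$

Here $U_n=\|\tilde\varepsilon\|^2-\sum_{j>N}\beta_j^2$ does not depend on $w$. By the Cauchy–Schwarz inequality, simultaneously for all $w$,

$$|L_n(w)-R_n(w)|+|C_n(w)-U_n-R_n(w)|\le CZ_nR_n(w)^{1/2},$$

where $Z_n=O_p(\log n/\sqrt n)$ by Lemma 3.

It follows that $|L_n(w)^{1/2}-R_n(w)^{1/2}|\le CZ_n$. Since $C_n(\hat w)\le C_n(w)$, we also have

$$R_n(\hat w)-R_n(w)\le CZ_n\{R_n(\hat w)^{1/2}+R_n(w)^{1/2}\},$$

and hence $R_n(\hat w)^{1/2}\le R_n(w)^{1/2}+CZ_n$. These bounds prove (i).

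For (ii), let $J=J_n(D)=o(N)$. Take $\omega_b$ equal to $\omega_j^*$ at the first index of block $b$. This sequence starts at one and is nonincreasing, so it corresponds to some $w\in\mathcal H_n$. Coordinate by coordinate it is at least $\omega^*$. The blocks on which it is positive have length $O(1+J/\log n)$. By monotonicity, its sum of squares over coordinates exceeds that of $\omega^*$ by $o(J)$. Lemma 1 gives $R_n(w)\le\{1+o(1)\}V_n(D)$. Since $Z_n^2=o_p(V_n(D))$, part (ii) follows.

For the last claim, take $J=\lceil\log^3n\rceil$ and any $w$. If the weight on coordinate $J$ is at least $1/2$, then $R_n(w)\gtrsim J/n$. Otherwise $R_n(w)\ge\frac14\sum_{j>J}\beta_j^2$. Thus $\inf_wR_n(w)\gtrsim\log^3n/n$, which dominates $Z_n^2$, and (i) gives the ratio limit. ■

**Proof of Theorem 3:** *Upper bounds.* Fix $K$ and let

$$\phi_K(x,\cdot)=(I-\Pi_K)f(x|\cdot)/\kappa_K(x),\qquad b_K(x)=\int\phi_K(x,z)c(x,z)f_z(z)\,dz.$$

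Then $\int\phi_Kf\,dz=1$, so $\mathrm E[\phi_Kp_jy]=\beta_j+\int p_jb_K$. The Cauchy–Schwarz inequality, (5.1) and Assumption 3 (ii) give $\|b_K\|^2\lesssim\eta_K/\kappa_K$. Also,

$$\mathrm E(\phi_Kp_jy)^2\lesssim\int\kappa_K(x)^{-1}dx\lesssim1/\kappa_K.$$

Estimating the first $J$ coefficients by sample averages therefore has risk

$$\lesssim J^{-2s}+J/(n\kappa_K)+\eta_K/\kappa_K.$$

Take $J=\lceil(n\kappa_K)^{1/(2s+1)}\rceil$, or use the zero estimator if $n\kappa_K<1$. Optimizing over $K$ gives $\mathcal R_n\lesssim H_n$.

The classical bounds follow by a standard argument. By Assumption 3 (iii) and the Riesz theorem, there is $v_j\in L^2(P_z)$ with $\|v_j\|_z\lesssim\tau_j$ and $\mathrm E[v_j(z)h(x)]=\int hp_j$ for all $h$. Sample averages of $yv_j(z)$ for $j\le J$ give risk $\lesssim J^{-2s}+n^{-1}\sum_{j\le J}\tau_j^2$. Take $J\asymp n^{1/(2s+2a+1)}$ in the mild case, and $J=\lfloor\{\log n/(4a)\}^{1/\iota}\rfloor$ in the severe case.

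*A family of alternatives.* Fix $K\le\infty$, with the conventions $\Pi_\infty=I$ and $\kappa_\infty=0$. Write $F(x,\cdot)=\Pi_Kf(x|\cdot)$. For bounded $h$, put

$$S_h=\Pi_KTh=\int h(x)F(x,\cdot)\,dx,\qquad c_h(x,z)=S_h(z)-h(x)F(x,z).$$

Then $\int c_h\,dx=0$, and $|c_h|\lesssim\|h\|_\infty$ by Assumption 3 (i). For small $\|h\|_\infty$, let $P_h$ be the model with $g=h$ and errors (2.1) with $c=c_h$.

The left side of (5.1) vanishes at every index $K'\ge K$. At $K'<K$ it is at most $\|h\|_\infty^2\kappa_{K'}$, because $\Pi_K$ and centering in $x$ are contractions that commute with $\Pi_{K'}$. Hence

$$P_h\in\mathcal P(\eta)\quad\text{if }h\in\mathcal G\text{ and }\|h\|_\infty^2\le\eta_{K'}/\kappa_{K'}\text{ for all }K'<K. \tag{A.3}$$

Suppose $|h|=|h'|$ pointwise, and put $v=h-h'$. The conditional means of $y$ under $P_h$ and $P_{h'}$ differ by

$$\{v(f(x|z)-F)+S_v\}/f(x|z).$$

Up to sign, the conditional variances differ by $(c_h^2-c_{h'}^2)/f(x|z)^2$. The terms $h^2F^2$ and $h'^2F^2$ cancel, which leaves

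$$c_h^2-c_{h'}^2=-2F(vS_h+h'S_v)+S_v(S_h+S_{h'}).$$

By (A.1),

$$\mathrm{KL}(P_h,P_{h'})\lesssim\int v^2\kappa_K(x)\,dx+\|Tv\|_z^2+\|v\|^2\|Th\|_z^2. \tag{A.4}$$

*Polynomial lower bound.* We show that, for any $a>0$ such that $\|Th\|_z^2\lesssim\sum_jj^{-2a}(\int hp_j)^2$,

$$\mathcal R_n(\mathcal P(\eta))\gtrsim r_n:=\min\{n^{-2s/(2s+2a+1)},H_n\}. \tag{A.5}$$

Let $J=\lceil r_n^{-1/(2s)}\rceil$. Let $K$ be the first index with $\eta_K/\kappa_K<r_n/2$, or $K=\infty$ if there is none. If $K$ is finite, $H_n\ge r_n$ forces $(n\kappa_K)^{-2s/(2s+1)}\ge r_n/2$. Also $J\ge n^{1/(2s+2a+1)}$. In either case,

$$n(\kappa_K+J^{-2a})\lesssim J^{2s+1}. \tag{A.6}$$

Fix an integer $A\ge\max(a,s)$. Let $\psi$ be the $A$th derivative of a nonzero smooth function with compact support in $(0,1)$, scaled so that $|\psi|\le1$. Put $\psi_l(x)=\psi(Jx-l)$ for $0\le l<J$.

Every linear combination $v$ of the $\psi_l$ has mean zero. Its $A$th derivative has norm $\lesssim J^A\|v\|$, and it has a periodic $A$-fold antiderivative of norm $\lesssim J^{-A}\|v\|$. Hölder's inequality applied to the Fourier coefficients gives

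$$\|v\|_s\lesssim J^s\|v\|,\qquad\|Tv\|_z\lesssim J^{-a}\|v\|.$$

For $\varsigma\in\{-1,1\}^J$, let $h_\varsigma=\epsilon J^{-s}\sum_l\varsigma_l\psi_l$. For small fixed $\epsilon$, we have $h_\varsigma\in\mathcal G$ and $\|h_\varsigma\|_\infty^2\le r_n/2$, so (A.3) applies. The function $|h_\varsigma|$ does not depend on $\varsigma$. Let $\varsigma^l$ be $\varsigma$ with its $l$th sign reversed. By (A.4), (A.6) and the disjointness of the supports,

$$\frac1J\sum_l\mathrm{KL}(P^n_{h_\varsigma},P^n_{h_{\varsigma^l}})\lesssim n\epsilon^2J^{-2s-1}(\kappa_K+J^{-2a})\lesssim\epsilon^2.$$

Assouad's argument (Tsybakov, 2009, Chapter 2) bounds the maximal risk below by

$$\tfrac12\epsilon^2J^{-2s-1}\|\psi\|^2\sum_l2^{-J}\sum_\varsigma\big\{1-\mathrm{TV}(P^n_{h_\varsigma},P^n_{h_{\varsigma^l}})\big\}.$$

By Pinsker's and Jensen's inequalities, the average total variation distance is $O(\epsilon)$. For small $\epsilon$ this proves (A.5), and hence (i).

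A severely ill-posed design satisfies the hypothesis of (A.5) for every exponent. Choosing the exponent so that $2s/(2s+2a+1)<\delta$ proves the first claim in (ii).

*Logarithmic lower bound.* Take $K=\infty$, $J=\lceil\{\log n/(2a)\}^{1/\iota}\rceil$ and $h=\pm\epsilon J^{-s}p_J$. If $\inf_K\eta_K/\kappa_K>0$ and $\epsilon$ is small, (A.3) holds for large $n$. By (A.4), the divergence between the two samples is $\lesssim nJ^{-2s}\exp(-2aJ^\iota)\to0$. The two functions are at squared distance $4\epsilon^2J^{-2s}$, so $\mathcal R_n\gtrsim J^{-2s}\asymp(\log n)^{-2s/\iota}$. ■

**Proof of Corollary 1:** If some $\eta_K=0$, then $H_n\lesssim n^{-2s/(2s+1)}$. If every $\eta_K>0$, then for each $K_0$,

$$\liminf_n n^{2s/(2s+1)}H_n\ge\kappa_{K_0}^{-2s/(2s+1)}.$$

Let $K_0\to\infty$ and apply (A.5) to obtain (i).

For (ii), if $\theta\le1$ then $\eta_K/\kappa_K$ is bounded away from zero. If $\theta>1$, the minimum over $\kappa>0$ of $\kappa^{\theta-1}+(n\kappa)^{-2s/(2s+1)}$ has order $n^{-2s/\{2s+1+2s/(\theta-1)\}}$. The minimizer tends to zero, and the conditions on $\kappa_K$ provide a term within a constant factor of it. Theorem 3 now gives the table. ■

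**Proof of Proposition 2:** Let $\rho$ be the smallest singular value of the normalized first-stage matrix of a candidate with $J\ge3$ regressors. Liu and Tao's Assumption 4 (i) requires $\rho^{-1}\zeta\sqrt{\log J/n}\to0$ uniformly over the list, where $\zeta\ge1$. Thus $\rho^{-1}\le\sqrt n$ for large $n$.

Every $J$-dimensional space contains a nonzero function orthogonal to $p_1,\dots,p_{J-1}$, so $\rho\le\gamma^{\lfloor J/2\rfloor}$. By nesting, all candidates lie in one nonrandom space of dimension at most $\bar J=\lceil C\log n\rceil$.

The span of $p_1,\dots,p_{\bar J+1}$ contains a nonzero function orthogonal to this space. Scaled to have norm a small multiple of $\bar J^{-s}$, it belongs to $\mathcal G$. Take it as $g$. ■

### B Supplementary lemmas and their proofs

The first lemma is Pinsker's (1980) calculation.

**Lemma 1.** *For $0<D<\infty$, let*

$$J=J_n(D)=\Big\{\frac{(s+1)(2s+1)Bn}{s\pi^{2s}D}\Big\}^{1/(2s+1)},\qquad\omega_j^*=\{1-(k_j/J)^s\}_+ .$$

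*Then $V_n(D)=sDJ/\{(s+1)n\}$. If $\omega_j^*\le\omega_j\le1$ and $\sum_j\omega_j^2=\sum_j\omega_j^{*2}+o(J)$, then*

$$\sup_{\mathcal G}\sum_j(1-\omega_j)^2\beta_j^2+\frac Dn\sum_j\omega_j^2\le\{1+o(1)\}V_n(D).$$

**Proof of Lemma 1:** The identity follows by substitution. Since $1-\omega_j\le(k_j/J)^s$, the first term is at most

$$B(\pi J)^{-2s}=\frac{DJ}n\cdot\frac s{(s+1)(2s+1)}.$$

The second term is asymptotic to

$$\frac{DJ}n\int_0^1(1-t^s)^2dt=\frac{DJ}n\cdot\frac{2s^2}{(s+1)(2s+1)}.$$

Their sum is $V_n(D)$. ■

For the next two lemmas, suppose the conditions of Theorem 2 hold. The histogram has $O(\sqrt n)$ cells, each with expected count of order $\sqrt n/\log n$. Chernoff's bound and the uniform continuity of $f$ show that it is uniformly consistent. Since $f$ and $\chi^2$ are bounded away from zero, $\|\tilde\phi-\phi^*\|_\infty\xrightarrow{p}0$. By (3.3), the same holds for

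$$\phi^\circ(x,z)=\tilde\phi(x,z)-\int\tilde\phi(x,z')f_z(z')\,dz'.$$

Choose $\delta_n\to0$ so that the event $\|\phi^\circ-\phi^*\|_\infty\le\delta_n$ has probability tending to one. We condition on the first subsample within this event. All bounds below are uniform over this event and over $\mathcal P_0$. Define

$$A=\mathrm E[\phi^\circ pp'],\qquad\varepsilon=A^{-1}\mathbb E_n[\phi^\circ pe],\qquad\Sigma=\sigma^2A^{-1}\mathrm E[\phi^{\circ2}pp']A^{-1}.$$

**Lemma 2.** *(i) $\mathrm E\varepsilon=0$, $\mathrm{Var}(\varepsilon)=\Sigma/n_1$, and $\|\Sigma-\sigma^2\int d\,pp'\,dx\|\to0$.*

*(ii) $\|\hat\beta-\beta-\varepsilon\|^2=O_p(\log n/n)$.*

*(iii) $\|\hat\Sigma-\Sigma\|^2=O_p(\log n/\sqrt n)$.*

**Proof of Lemma 2:** The mean and variance follow from (3.1) and Proposition 1 (i). By (3.3), $\int\phi^\circ f\,dz\to1$ and $\int\phi^{\circ2}f\,dz\to d$, uniformly in $x$. Since $\|\int\mu\,pp'dx\|\le\|\mu\|_\infty$ for any function $\mu$, we obtain $\|A-I\|\to0$ and (i).

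Write $\hat\phi=\phi^\circ-\Delta(x)$, where $\Delta(x)=n_1^{-1}\sum_{i>n_0}\phi^\circ(x,z_i)$. The summands are bounded and centered, and they are constant in $x$ on each of $\lceil n^{1/4}\rceil$ intervals. Hoeffding's inequality and a union bound give $\|\Delta\|_\infty=O_p(\sqrt{\log n/n})$.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). For independent centered symmetric $N\times N$ matrices with $\|X_i\|\le L$ and $\|\sum_i\mathrm EX_i^2\|\le v$, it states that

$$P\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le2N\exp\{-t^2/(2v+2Lt/3)\}.$$

Apply it to the centered averages of $pp'$, $\phi^\circ pp'$ and $\phi^{\circ2}pp'$, for which $L,v\lesssim N/n$. Together with the bound on $\Delta$, this gives $\|\mathbb E_npp'\|=O_p(1)$ and

$$\|\hat A-A\|+\|\mathbb E_n[\hat\phi^2pp']-\mathrm E[\phi^{\circ2}pp']\|=O_p\big(\sqrt{N\log n/n}\big). \tag{B.1}$$

Let $r=g-p'\beta$, so that $\mathrm Er^2\lesssim N^{-2s}\le1/n$. Then

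$$\hat\beta-\beta-\varepsilon=(\hat A^{-1}-A^{-1})\mathbb E_n[\phi^\circ pe]+\hat A^{-1}\mathbb E_n[p(\hat\phi r-\Delta e)].$$

The first term has squared norm $O_p(N\log n/n)\,O_p(N/n)=O_p(\log n/n)$. For the second, use $\|\mathbb E_n[pU]\|^2\le\|\mathbb E_npp'\|\,\mathbb E_nU^2$ with $U=\hat\phi r-\Delta e$. This proves (ii).

Finally,

$$|\hat\sigma-(\mathbb E_ne^2)^{1/2}|^2\le\mathbb E_n(g-p'\hat\beta)^2=O_p(N/n),$$

and $\mathbb E_ne^2-\sigma^2=O_p(n^{-1/2})$. Hence $\hat\sigma^2-\sigma^2=O_p(n^{-1/4})$. With (B.1), this proves (iii). ■

**Lemma 3.** *With $\tilde\varepsilon=\hat\beta-\beta$ and the convention $0/0=0$,*

$$Z_n^2:=\sum_{b=1}^M\Big\{\frac{(\beta_b'\tilde\varepsilon_b)^2}{\|\beta_b\|^2}+\frac n{N_b}\Big(\|\tilde\varepsilon_b\|^2-\frac{\mathrm{tr}\,\Sigma_b}{n_1}\Big)^2+\frac{(\mathrm{tr}\,\hat\Sigma_b-\mathrm{tr}\,\Sigma_b)^2}{nN_b}\Big\}=O_p\Big(\frac{\log^2n}n\Big).$$

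**Proof of Lemma 3:** The third terms sum to at most $N\|\hat\Sigma-\Sigma\|^2/n=O_p(\log n/n)$.

Consider the first two terms with $\varepsilon$ in place of $\tilde\varepsilon$. Each first term has expectation at most $\|\Sigma\|/n_1$. For the second, let $Y=A^{-1}\phi^\circ pe$. Since $\|p\|^2=N$ and $\mathrm E(e^4|x,z)\le C_0$,

$$\mathrm E\|Y_b\|^4\lesssim N\,\mathrm E\|(A^{-1}p)_b\|^2\lesssim NN_b.$$

The vectors $Y_i$ are i.i.d. with mean zero, so

$$\mathrm{Var}(\|\varepsilon_b\|^2)\le n_1^{-3}\mathrm E\|Y_b\|^4+2n_1^{-2}\,\mathrm{tr}\,\Sigma_b^2\lesssim N_b/n^2.$$

The two sums thus have expectation $O(M/n)=O(\log^2n/n)$. The same bound shows that $n\|\varepsilon_b\|^2/N_b$ has bounded second moment. Its maximum over $b$ is therefore $O_p(\sqrt M)=O_p(\log n)$.

Put $\varrho=\tilde\varepsilon-\varepsilon$. After replacing $\varepsilon$ by $\tilde\varepsilon$, the two sums are at most twice their previous values plus a constant times

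$$\|\varrho\|^2+\|\varrho\|^2\max_b\frac{n\|\varepsilon_b\|^2}{N_b}+n\|\varrho\|^4.$$

By Lemma 2 (ii), this is $O_p(\log^2n/n)$. ■
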